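\documentclass[final,1p,times,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\fM}{\mathcal{M}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Sharp Pseudo-Dimension Bounds for Tensor Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the VC-dimension and the pseudo-dimension of linear models whose weight tensor is a tensor network. For a network with $N$ parameters and $|V|$ cores, Khavari and Rabusseau (2021) proved the upper bound $2N\log(12|V|)$ and asked whether the logarithm can be removed. We show that it cannot, and we identify the quantity that replaces it. For every tree network without redundant bonds, with cores of sizes $n_v$, both dimensions equal $\sum_v n_v\log(eN/n_v)$ up to absolute constants. The tree, the ranks and the mode sizes are arbitrary, so the tensor train, Tucker and hierarchical Tucker formats are settled for all values of their parameters. We also obtain matching bounds for the CP, tensor ring and PEPS formats up to exponentially large ranks, and we show that the logarithm persists when the inputs are tensor products of feature vectors. The upper bound resembles the separate counting of branch and trunk parameters used in the analysis of physics-informed DeepONets. The lower bound comes from a small-ball estimate for networks of random isometries.
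\end{abstract}

\end{frontmatter}

\section{Introduction}
Many models for high-dimensional functions are sums of products of simple factors. DeepONet multiplies a branch network by a trunk network, while MIONet \citep{jin} and separable physics-informed networks \citep{cho} multiply many factors. The basic model of this kind is a tensor network model \citep{stoudenmire},
\begin{equation}\label{model}
X\longmapsto\langle T(\vtheta),X\rangle,\qquad X\in\sR^{d_1}\otimes\cdots\otimes\sR^{d_p}.
\end{equation}
Here $T(\vtheta)$ is obtained by contracting small tensors $\vtheta_v\in\sR^{n_v}$, called cores, along the edges of a graph with vertex set $V$. The number of parameters is $N=\sum_v n_v$.

The number of samples needed to learn \eqref{model} is governed by its VC-dimension and pseudo-dimension. \citet{khavari} bounded both by $2N\log(12|V|)$. They also proved lower bounds for the common formats, none of which exceeds $N$. They left open whether the logarithm is needed, and what the tight bounds for the individual formats are. We consider these two questions.

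\textbf{Q1:} Can the VC-dimension of a tensor network exceed its number of parameters by an unbounded factor?

It can, and for networks with many cores of equal size this is the usual behavior. A tensor train of order $p$, mode size $d$ and rank $r$ has VC-dimension of order $pdr^2\log p$ as long as $3\lceil\log_d r\rceil\le p$. However, the logarithm does not always multiply the whole parameter count. For the Tucker format the correct order is $r^p+pdr\log p$, so neither $N$ nor $N\log|V|$ is correct in general.

\textbf{Q2:} Which function of the network gives the correct order?

For all tree networks, and for the standard networks with cycles in a wide range of ranks, the answer is
\begin{equation}\label{Phi}
\Phi:=\sum_{v\in V}n_v\log\frac{eN}{n_v}.
\end{equation}
Thus $\Phi/N-1$ is the Shannon entropy of the distribution of the parameters over the cores, and $N\le\Phi\le N\log(e|V|)$.

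Our upper bound resembles the pseudo-dimension estimate of \citet{yang} for physics-informed DeepONets. There, sign patterns are counted with separate factors for the branch parameters and the trunk parameters, and a polynomial differential operator is shown to affect only the degrees in this count. The factors are then merged by the AM--GM inequality. Our dimension count has one factor for each core, and we do not merge them. This gives the upper bound $13\Phi$. Most of the paper is devoted to proving that this count is sharp.

\subsection{Contributions and Organization of the Paper}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:tree} contains the main result, Theorem~\ref{main}, which determines both dimensions for every tree network. Section~\ref{sec:formats} evaluates the result for the standard formats and treats networks with cycles. Section~\ref{sec:product} considers inputs that are tensor products of vectors. The longer proofs are collected in the appendix.

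\subsection{Related works}
\textbf{Tensor Networks:} The closest work is \citet{khavari}, whose upper bound rests on the theorem of \citet{warren}. Their lower bounds are of order $pd$ for rank-one tensors, $dr$ for CP, $r^p$ for Tucker, and $dr^2$ for tensor trains and rings, improved to $pdr^2$ when $r=d$. We are not aware of a later bound that exceeds the parameter count. Upper bounds on covering numbers of tree formats appear in \citet{rauhut} and \citet{michel}.

\textbf{Pseudo-Dimension:} Superlinear VC-dimension is known for threshold networks \citep{maass}, deep ReLU networks \citep{bartlett} and $k$-fold unions \citep{eisenstat}. The model \eqref{model} has no activation function and is linear in every core. Upper bounds for operator networks and their derivatives are given in \citet{yang} and \citet{yangmulti}. Our upper bound is a blockwise form of Warren's estimate, for which we give a short proof from the theorem of \citet{forster}. Dimension counting was used earlier to bound VC-dimensions by \citet{smolensky}.

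\textbf{Random States:} Product states of $p$ qubits are known to have metric entropy of order $p\log p$ at a fixed scale; see \citet[Chapter~8]{aubrun}. Together with the packing bound of \citet{haussler}, the real version of this fact already answers Q1 for rank-one tensors. The difficulty is to obtain the logarithm for all parameters of a network with nontrivial bonds. For this we use random isometric cores, as in \citet{collins}, and on grids we use the isometric form of \citet{zaletel}. Lemma~\ref{moment} is a real version of a standard computation that goes back to \citet{lubkin}. The main new ingredients are Propositions~\ref{packing} and~\ref{reduction}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
\textbf{1}. Logarithms without a base are natural. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

\textbf{2}. All tensors are real, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. A set is $\varepsilon$-separated if its distinct points are at distance at least $\varepsilon$.

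\textbf{3}. For a tensor $T$ and a set $I$ of its modes, $T^{I}$ is the matricization with rows indexed by $I$, and $\rank_I T$ is its rank. This rank is unchanged when $I$ is replaced by its complement, and $\rank_{I\cup J}T\le\rank_I T\cdot\rank_J T$ for disjoint $I,J$.

\textbf{4}. If $\|T\|=1$, the \emph{reduced matrix} of $T$ on $I$ is $T^I(T^I)^\top$. It is positive semidefinite with trace one, so its norm is at most one. It is unchanged when an isometry is applied to modes outside $I$.

\textbf{5}. The pseudo-dimension of a real function class is the largest $m$ for which there are inputs $z_1,\dots,z_m$ and reals $y_1,\dots,y_m$ such that $(\mathbf 1[f(z_i)>y_i])_{i\le m}$ takes all $2^m$ values as $f$ ranges over the class. The VC-dimension is defined in the same way with all $y_i=0$. Hence $\VC\le\Pdim$.

\subsection{Tensor network models}
A tensor network $G$ consists of a finite graph and some \emph{open legs} attached to its vertices. The vertices are the cores and the edges are the \emph{bonds}. Bonds and open legs are both called legs. Each leg $e$ has a dimension $r_e\ge1$, and we assume that some open leg has dimension at least two. The core $v$ holds an arbitrary tensor $\vtheta_v$ with one index for each of its legs, so $n_v$ is the product of their dimensions. Summing the product of the cores over all bond indices gives $T(\vtheta)$, whose modes are the open legs.

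We write $\fM(G)$ for the set of all tensors $T(\vtheta)$. We write $\VC(G)$ and $\Pdim(G)$ for the dimensions of the class \eqref{model}, and $\Phi(G)$ for \eqref{Phi}. Applying an injective linear map to $\fM(G)$ changes neither dimension.

A lower bound in terms of core sizes requires that obviously redundant parameters be removed first.

\begin{assumption}\label{reduced}
The graph of $G$ is a forest, and the following conditions hold.

(i) Every core has a leg, and every leg has dimension at least two.

(ii) If $e$ is a bond at the core $v$, then $r_e^2\le n_v$.

(iii) No core has exactly two legs that are both bonds.
\end{assumption}

Every network on a forest can be brought to this form without changing $\fM(G)$. Legs of dimension one are deleted, and a core without legs is a scalar that another core absorbs. If (ii) fails, then $\vtheta_v$, viewed as an $r_e\times(n_v/r_e)$ matrix, can be moved into the neighboring core and replaced by an identity matrix. This lowers $r_e$ to $n_v/r_e$. If (ii) holds and (iii) fails, the offending core is a square matrix, which a neighbor absorbs. Each step decreases the number of cores plus the sum of the leg dimensions, so the process stops.

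\section{Pseudo-Dimension of Tree Networks}\label{sec:tree}
We first state the main result. The upper bound is proved in Section~\ref{sec:upper}. The lower bound takes three steps: we pass from the VC-dimension to packings, construct packings for isometric networks, and find a suitable isometric network inside every tree network.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that every network $G$ satisfying Assumption~\ref{reduced} obeys
\[
c\sum_{v\in V}n_v\log\frac{eN}{n_v}\le\VC(G)\le\Pdim(G)\le13\sum_{v\in V}n_v\log\frac{eN}{n_v}.
\]
The upper bound holds for every tensor network.
\end{theorem}

\begin{remark}
The constant does not depend on the shape or the degrees of the tree, or on any leg dimension. By the standard characterization of sample complexity \citep{anthony}, agnostic learning of these classifiers to small excess error $\varepsilon$ with small failure probability $\delta$ takes a number of samples of order $(\Phi+\log(1/\delta))/\varepsilon^2$.
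\end{remark}

\subsection{Counting one core at a time}\label{sec:upper}

\begin{lemma}[\citealp{forster}]\label{forster}
If a real matrix has the sign pattern $S\in\{\pm1\}^{a\times b}$, then its rank is at least $\sqrt{ab}/\|S\|_{\mathrm{op}}$.
\end{lemma}

\begin{proposition}\label{upper}
Suppose that, for every input $z$, the function $f(z;\vtheta)$ is a polynomial of degree at most $D\ge1$ in each block $\vtheta_v\in\sR^{n_v}$. Then the class $\{f(\cdot\,;\vtheta)\}$ has pseudo-dimension at most $13(\Phi+N\log D)$.
\end{proposition}

\begin{proof}
Let $z_1,\dots,z_m$ be shattered with thresholds $y_i$. We may assume $m\ge N$. For small $\tau>0$, the polynomials $P_i=f(z_i;\cdot)-y_i-\tau$ take every strict sign pattern $\sigma\in\{\pm1\}^m$ at some point $\vtheta^\sigma$.

Consider the matrix with entries $\prod_{i\in I}P_i(\vtheta^\sigma)$, indexed by $\sigma$ and $I\subset\{1,\dots,m\}$. Its sign pattern is a Hadamard matrix of order $2^m$, so its rank is at least $2^{m/2}$ by Lemma~\ref{forster}. Every product $\prod_{i\in I}P_i$ has degree at most $Dm$ in each block. Therefore
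\[
2^{m/2}\le\prod_v\binom{Dm+n_v}{n_v}\le\prod_v\Big(\frac{2eDm}{n_v}\Big)^{n_v}.
\]
Taking logarithms and using $\log(2x)\le x/8+1.8$ gives
\[
\frac{\log2}{2}\,m\le\Phi+N\log D+N\log\frac{2m}{N}\le\Phi+N\log D+\frac m8+1.8N.
\]
Since $N\le\Phi$, the claim follows.
\end{proof}

\begin{remark}
The case $D=1$ is the upper bound in Theorem~\ref{main}. General $D$ covers physics-informed training as in \citet{yang}. Let $u(y)=\langle T(\vtheta),\phi_1(y_1)\otimes\cdots\otimes\phi_p(y_p)\rangle$ with fixed smooth features $\phi_i$. Every derivative of $u$ at a fixed point is linear in each core. The residual of a differential equation that is polynomial of degree $D$ in $u$ and its derivatives therefore satisfies Proposition~\ref{upper}, whatever the order of the equation.
\end{remark}

\subsection{VC-dimension to packing}

\begin{lemma}[\citealp{haussler}]\label{haussler}
Suppose that a class of $\{0,1\}$-valued functions on a probability space has VC-dimension at most $D_0$, where $D_0\ge1$. If $M$ of its members disagree pairwise with probability at least $\delta\in(0,1]$, then $M\le e(D_0+1)(2e/\delta)^{D_0}$. In particular, $\log(2M)\le D_0\log(60/\delta)$.
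\end{lemma}

For a standard Gaussian input, the classifiers of two unit tensors disagree with probability equal to their angle divided by $\pi$. The angle is at least their distance. Hence, if $\fM(G)$ contains an $\varepsilon$-separated set of $M$ unit tensors and $\varepsilon\le1$, then
\begin{equation}\label{vcpack}
\VC(G)\ge\frac{\log(2M)}{\log(200/\varepsilon)}.
\end{equation}
We thus need $e^{c\Phi}$ unit tensors that are separated by an absolute constant.

\subsection{Packing for isometric networks}

\begin{definition}\label{iso}
Orient the bonds of a network without directed cycles, and regard all open legs as outgoing. Let $s_v$ and $R_v$ be the products of the incoming and of the outgoing dimensions at $v$, with empty products equal to one. Thus $n_v=s_vR_v$. The oriented network is \emph{isometric} if $s_v\le R_v$ for all $v$.

In this case, take as cores independent, uniformly distributed matrices $Q_v\in\sR^{R_v\times s_v}$ with orthonormal columns. Start from the scalar $1$ and apply the $Q_v$ one at a time, in a fixed order compatible with the orientation. This produces a random unit tensor $T\in\fM(G)$. Let $\rho_v$ be the reduced matrix on the incoming legs of $v$ just before $Q_v$ is applied, and set
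\[
\kappa_v:=s_v\|\rho_v\|^2.
\]
We call $v$ \emph{good} if $s_v\le\frac{15}{16}R_v$ and $\sE\kappa_v\le4$.
\end{definition}

The first condition says that the range of $Q_v$ has room to move. The second says that the spectrum of $\rho_v$ is typically spread out, so that a fixed fraction of the directions in this range influence $T$.

\begin{proposition}\label{packing}
Let $\fA$ be a nonempty set of good cores of an isometric network $G$. For all $\Lambda>0$ and $0<\varepsilon\le1/32$, the set $\fM(G)$ contains an $\varepsilon$-separated set of $M$ unit tensors with
\[
\log(2M)\ge2^{-14}\sum_{v\in\fA}n_v\log\Big(1+\frac{\Lambda}{n_v}\Big)-4\Lambda\varepsilon^2.
\]
\end{proposition}

The idea of the proof is as follows. Fix a unit tensor $\psi$ and apply the matrices $Q_v^\top$ to it in reverse order. Each step loses some squared norm. If $T$ is within $\varepsilon$ of $\psi$, the losses of all cores together are at most $\varepsilon^2$, so a core can typically afford only the share $n_v/N$ of this amount. For a good core, such a small loss has probability about $(n_v/N)^{cn_v}$ or less. Multiplying these probabilities produces the entropy in \eqref{Phi}.

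The condition on $\kappa_v$ will be checked with the next lemma.

\begin{lemma}\label{moment}
Let $\alpha\beta\ge\max\{s,2\}$, and let $Q:\sR^s\to\sR^\alpha\otimes\sR^\beta$ be a uniformly distributed isometry. Put $\fC(Y)=\tr_\beta(QYQ^\top)$, where $\tr_\beta$ is the partial trace over $\sR^\beta$. For every $Y\in\sR^{s\times s}$,
\[
\sE\|\fC(Y)\|^2\le\frac{(\tr Y)^2}{\alpha}+\frac{9}{8\beta}\|Y\|^2.
\]
\end{lemma}

\subsection{Tree networks to isometric networks}
Orienting a tree away from a root gives an isometric network, but its cores need not be good. Along a path on which the ranks grow as fast as Assumption~\ref{reduced} allows, the bound on $\sE\kappa_v$ from Lemma~\ref{moment} deteriorates at every step. We merge such paths into single cores and lower some ranks by a factor of at most two. The next proposition says that this costs only a constant factor. We use the weights
\begin{equation}\label{h}
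K:=e^{10},\qquad h(x):=x\log\frac{KN}{x},\qquad H:=\sum_{v\in V}h(n_v),
\end{equation}
where $N$ always refers to the original network. Note that $h(x)\ge10x$ for $0<x\le N$, and that $H\ge\max\{\Phi,10N\}$.

\begin{proposition}\label{reduction}
Suppose that $G$ satisfies Assumption~\ref{reduced}. There is an isometric network $G'$ with $\fM(G')\subset\fM(G)$ whose core sizes $n_v'$ satisfy
\[
\sum_{v\text{ good}}h(n_v')\ge H/1515.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Only the lower bound remains. Apply Proposition~\ref{packing} to the good cores of $G'$, with $\Lambda=KN$ and $\varepsilon=2^{-13}e^{-5}$. Since $x\log(1+\Lambda/x)\ge h(x)$ and $4N\le H$, we obtain
\[
\log(2M)\ge2^{-25}H-2^{-26}H\ge2^{-26}\Phi.
\]
The packing lies in $\fM(G)$ and $\varepsilon$ is an absolute constant, so \eqref{vcpack} finishes the proof.
\end{proof}

\section{Standard Formats and Networks with Cycles}\label{sec:formats}
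In the standard formats there are $p\ge3$ open legs of dimension $d\ge2$, and all bonds have dimension $r\ge1$. The tensor train (TT), tensor ring (TR) and PEPS formats use a path, a cycle and a square grid, with one open leg at each core. The Tucker and hierarchical Tucker formats use a star and a binary tree, with the open legs at the leaf cores. The CP format consists of sums of $r$ rank-one tensors. We put
\[
k:=\lceil\log_d r\rceil.
\]

\begin{theorem}\label{formats}
(i) Up to absolute constants, the VC-dimension and the pseudo-dimension are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Format & Range & Order\\
\hline
TT & $b:=p-2k\ge1$ & $b\,dr^2\log(eb)$\\
Tucker & $2\le r\le d$ & $r^p+pdr\log p$\\
Hierarchical Tucker & $2\le r\le d$ & $p(dr+r^3)\log p$\\
CP & $2k\le p$ & $pdr\log p$\\
TR & $3k\le p$ & $pdr^2\log p$\\
PEPS, $p=L^2$, $L\ge3$ & $2k\le L$ & $pdr^4\log p$\\
\hline
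\end{tabular}
\end{center}

(ii) Let $G$ be a network on any simple graph of maximum degree $\Delta$. Suppose that each core has one open leg, whose dimension is at least two and at least that of every bond at this core. Then $c_\Delta\Phi\le\VC(G)\le\Pdim(G)\le13\Phi$, where $c_\Delta>0$ depends only on $\Delta$.
\end{theorem}

\begin{remark}
In the first three rows, the ranges serve only to simplify the formulas, since Theorem~\ref{main} also covers all other ranks. The Tucker row improves the upper bound of \citet{khavari} as well as their lower bound, because the term $r^p$ carries no logarithm. The TT row shows that the logarithm disappears as $r$ approaches its largest useful value.
\end{remark}

\section{Product Inputs}\label{sec:product}
In applications, the input of \eqref{model} is often a product $x_1\otimes\cdots\otimes x_p$ of feature vectors. The Gaussian inputs behind \eqref{vcpack} do not have this form, so a separate argument is needed. Let $\VC_\otimes$ denote the VC-dimension on product inputs.

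\begin{theorem}\label{product}
For the CP format with $2k\le p$, we have $\VC_\otimes\asymp pdr\log p$. For the TT and TR formats with $3k+1\le p$, we have
\[
c\,pdr^2\log\frac{ep}{3k+1}\le\VC_\otimes\le13\,pdr^2\log(ep).
\]
In particular, $\VC_\otimes\asymp pdr^2\log p$ for these two formats when $3k+1\le\sqrt p$.
\end{theorem}

The proof cuts the train into $q$ short pieces and linearizes each piece at product inputs where it vanishes. This yields many independent copies of the classifier $t\mapsto\operatorname{sgn}\prod_{j\le q}(\eta_j-t_j)$, whose VC-dimension is of order $q\log(eq)$.

\section{Conclusion}
We determined the VC-dimension and the pseudo-dimension of every tree tensor network up to absolute constants. Both are of the order of the parameter count multiplied by one plus the entropy of the core sizes. In particular, the logarithm in the bound of \citet{khavari} cannot be removed, and it is present in all the standard formats.

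Three cases are not covered. We have no formula for arbitrary graphs with cycles and arbitrary dimensions. Our results for CP, TR and PEPS stop at the exponentially large ranks stated in Theorem~\ref{formats}. Finally, for product inputs our bounds for TT and TR do not match when $k=p^{1-o(1)}$.

\appendix
\section{Proofs for Tree Networks}
\subsection{Proof of Proposition~\ref{packing}}
\subsubsection{Preliminaries}
For an integer $s\ge1$, put $\nu(s):=\lceil s/128\rceil$. Singular values $\sigma_j$ are listed in decreasing order and padded with zeros.

\begin{lemma}\label{spread}
Let $Y$ be a matrix of norm one and rank at most $s$, with $\sum_j\sigma_j(Y)^4\le16/s$. If $\|\Psi-Y\|\le1/32$, then $\sigma_{\nu(s)}(\Psi)^2\ge1/(8s)$.
\end{lemma}

\begin{proof}
Let $J=\{j:\sigma_j(Y)^2\ge1/(2s)\}$. Then $\sum_{j\in J}\sigma_j(Y)^2\ge1/2$, so $|J|\ge s/64$ by the Cauchy--Schwarz inequality. The inequality of \citet{mirsky} gives
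\[
\sum_j(\sigma_j(\Psi)-\sigma_j(Y))^2\le\|\Psi-Y\|^2\le2^{-10}.
\]
Every $j\in J$ with $\sigma_j(\Psi)^2<1/(8s)$ contributes at least $1/(8s)$ to the left side. There are thus at most $s/128$ such indices, and at least $s/128$ indices remain.
\end{proof}

\begin{lemma}\label{smallball}
Let $s\le\frac{15}{16}R$, let $Q:\sR^s\to\sR^R$ be a uniformly distributed isometry, and let $u_1,\dots,u_{\nu(s)}\in\sR^R$ be fixed orthonormal vectors. Put $Z=\sum_j\|(I-QQ^\top)u_j\|^2$. Then, for every $\mu>0$,
\[
\sE e^{-\mu Z}\le(1+2\mu/R)^{-2^{-13}sR}.
\]
\end{lemma}

\begin{proof}
By rotation invariance, we may instead fix a projection $\Pi$ of rank $R-s$, take a uniformly random orthonormal frame $(u_j)$, and put $Z=\sum_j\|\Pi u_j\|^2$.

Condition on $u_1,\dots,u_{j-1}$. Then $u_j$ is uniform on the unit sphere of their orthogonal complement $E$. The intersection $F$ of $E$ with the range of $\Pi$ has dimension at least $R/16-R/128\ge R/32$. Also $\|\Pi u_j\|\ge\|\Pi_Fu_j\|$, where $\Pi_F$ is the orthogonal projection onto $F$.

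Write a standard Gaussian vector of $E$ as $g=\|g\|u_j$, with $\|g\|$ independent of $u_j$. Since $\sE\|g\|^2\le R$, Jensen's inequality in the variable $\|g\|^2$ gives, conditionally,
\[
\sE e^{-\mu\|\Pi_Fu_j\|^2}\le\sE e^{-(\mu/R)\|\Pi_Fg\|^2}=(1+2\mu/R)^{-\dim F/2}\le(1+2\mu/R)^{-R/64}.
\]
Iterating over the $\nu(s)\ge s/128$ indices proves the lemma.
\end{proof}

\subsubsection{Proof of Proposition~\ref{packing}}
\begin{proof}
Number the cores $1,\dots,t$ in the order of Definition~\ref{iso}. Let $\fE_i$ be the tensor product of the spaces of all legs that leave the set $\{1,\dots,i\}$, with $\fE_0=\sR$. Let $V_i=Q_i\otimes I:\fE_{i-1}\to\fE_i$. Put $T_0=1$ and $T_i=V_iT_{i-1}$, so that $T_t=T$.

Define
\[
w_i:=2^{-13}n_i\log(1+\Lambda/n_i),\qquad W:=\sum_{i\in\fA}w_i.
\]
Let $\mathcal G$ be the event that the cores $i\in\fA$ with $\kappa_i\le16$ have total weight at least $W/2$. Since $\sP(\kappa_i>16)\le1/4$ for $i\in\fA$, the other cores of $\fA$ have expected weight at most $W/4$. Hence $\sP(\mathcal G)\ge1/2$.

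Fix a unit tensor $\psi\in\fE_t$. Put $\psi_t=\psi$ and $\psi_{i-1}=V_i^\top\psi_i$. Then $\psi_i$ depends only on $Q_{i+1},\dots,Q_t$. Let $\Psi_i$ be the matricization of $\psi_i$ whose rows are indexed by the outgoing legs of the core $i$, and set
\[
\ell_i:=\|\psi_i\|^2-\|\psi_{i-1}\|^2=\|(I-Q_iQ_i^\top)\Psi_i\|^2.
\]
We have $V_i^\top T_i=T_{i-1}$ and $\psi_0=\langle\psi,T\rangle$. Therefore
\begin{equation}\label{budget}
\|\psi_i-T_i\|\le\|\psi-T\|,\qquad\sum_i\ell_i=1-\langle\psi,T\rangle^2\le\|\psi-T\|^2.
\end{equation}

Let $\xi_i=1$ if $i\in\fA$ and $\sigma_{\nu(s_i)}(\Psi_i)^2\ge1/(8s_i)$, and let $\xi_i=0$ otherwise. This variable depends only on $Q_{i+1},\dots,Q_t$. If $\xi_i=1$, then $\ell_i\ge Z/(8s_i)$, where $Z$ is formed as in Lemma~\ref{smallball} from the leading left singular vectors of $\Psi_i$. That lemma with $\mu=\Lambda/(2s_i)$ gives
\[
\sE\big[e^{\xi_i(w_i-4\Lambda\ell_i)}\,\big|\,Q_{i+1},\dots,Q_t\big]\le1.
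\]
The expression inside depends only on $Q_i,\dots,Q_t$. Integrating out $Q_1,Q_2,\dots$ in this order yields
\begin{equation}\label{super}
\sE\exp\Big(\sum_i\xi_i(w_i-4\Lambda\ell_i)\Big)\le1.
\end{equation}

Now suppose that $\mathcal G$ holds and $\|T-\psi\|\le\varepsilon$. The reduced matrix of $T_i$ on the outgoing legs of $i$ is $Q_i\rho_iQ_i^\top$, which has rank at most $s_i$ and squared norm $\kappa_i/s_i$. By \eqref{budget} and Lemma~\ref{spread}, we have $\xi_i=1$ whenever $i\in\fA$ and $\kappa_i\le16$. The exponent in \eqref{super} is then at least $W/2-4\Lambda\varepsilon^2$. Markov's inequality gives
\[
\sP\big(\mathcal G\text{ and }\|T-\psi\|\le\varepsilon\big)\le e^{4\Lambda\varepsilon^2-W/2}.
\]

Finally, take a maximal $\varepsilon$-separated set of unit tensors in $\fM(G)$, of size $M$. The $\varepsilon$-balls around its points cover every value of $T$. Hence $1/2\le Me^{4\Lambda\varepsilon^2-W/2}$, which is the claim.
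\end{proof}

\subsection{Proof of Lemma~\ref{moment}}
\begin{proof}
Put $R=\alpha\beta$ and pad $Y$ with zeros to an $R\times R$ matrix. We may then replace $Q$ by a uniformly random orthogonal matrix. Decompose
\[
Y=\frac{\tr Y}{R}I+Y_++Y_-,
\]
where $Y_+$ is symmetric and traceless and $Y_-$ is antisymmetric. The map $\fC$ preserves these three types, so the three images are orthogonal. The first has squared norm $(\tr Y)^2/\alpha$.

The traceless symmetric matrices and the antisymmetric matrices are irreducible under conjugation by the orthogonal group. On each of these spaces, the invariant quadratic form $\sE\|\fC(\cdot)\|^2$ is therefore a multiple $\gamma_\pm$ of $\|\cdot\|^2$. We have $\|\tr_\beta U\|^2=\beta\|\Pi U\|^2$, where $\Pi$ is the orthogonal projection onto the matrices $U'\otimes I_\beta$. Taking the traces of the two forms gives
\[
\gamma_+=\beta\,\frac{\alpha^2+\alpha-2}{R^2+R-2}\le\frac1\beta\Big(1+\frac1\alpha-\frac2{\alpha^2}\Big)\le\frac9{8\beta},\qquad
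\gamma_-=\beta\,\frac{\alpha(\alpha-1)}{R(R-1)}\le\frac1\beta.
\]
Since $\|Y_+\|^2+\|Y_-\|^2\le\|Y\|^2$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{reduction}}
\subsubsection{Preliminaries}
Choose a root core in each component of $G$, and orient the bonds away from it. We count the open legs of a core among its children. For a non-root core $v$, let $r_v$ be the dimension of the bond to its parent. For a root put $r_v=1$, and for an open leg let $r_v$ be its dimension. Let $R_v$ be the product of $r_u$ over the children $u$ of a core $v$. Then $n_v=r_vR_v$. By Assumption~\ref{reduced}, every core has a child and satisfies $r_v\le R_v$.

Let $I(v)$ be the set of open legs below $v$. We use the standard description of tree formats by ranks \citep{grasedyck}:
\begin{equation}\label{ranks}
\fM(G)=\{T:\ \rank_{I(v)}T\le r_v\text{ for every core }v\}.
\end{equation}
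It holds because the column space of $T^{I(v)}$ lies in the tensor product of the column spaces of the children, so that choosing bases of these spaces produces the cores.

Call a core \emph{active} if $r_v\le\frac{15}{16}R_v$.

\begin{lemma}\label{active}
We have $\sum_{v\text{ active}}h(n_v)\ge H/15$.
\end{lemma}

\begin{proof}
Fix a core $v$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers $r_e^2/n_v$ for the bonds $e$ at $v$. They are at most one by Assumption~\ref{reduced}(ii). We claim that
\begin{equation}\label{lambda}
\sum_i\lambda_i\le\frac32,\qquad\sum_i\sqrt{\lambda_i}\le\frac52.
\end{equation}
This is clear if $v$ has at most one bond. Otherwise $v$ has $t\ge3$ legs by Assumption~\ref{reduced}(iii). Put $\mu=2^{2-t}$. All legs have dimension at least two, so $\lambda_1\lambda_i\le\mu^2$ for $i\ge2$, and hence $\lambda_i\le\mu$. The second sum is thus at most $1+(t-1)\sqrt\mu\le5/2$. If $\lambda_1\le\mu$, the first sum is at most $t\mu\le3/2$. If $\mu\le\lambda_1\le1$, it is at most $\lambda_1+(t-1)\mu^2/\lambda_1$. This function of $\lambda_1$ is convex and is at most $3/2$ at both endpoints. This proves \eqref{lambda}.

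For $0<\lambda\le1$ we have $h(\lambda n)=\lambda h(n)+n\lambda\log(1/\lambda)$. Since $\log x\le\sqrt x$,
\[
\lambda h(n)\le h(\lambda n)\le\lambda h(n)+n\sqrt\lambda.
\]
By \eqref{lambda} and $h(n_v)\ge10n_v$, the sum of $h(r_e^2)$ over the bonds at $v$ is at most $\frac74h(n_v)$. Each bond has two ends, so $\sum_eh(r_e^2)\le\frac78H$.

Roots are active. An inactive core $v$ has $r_v^2/n_v>15/16$, so its parent bond satisfies $h(r_v^2)\ge\frac{15}{16}h(n_v)$. Distinct cores have distinct parent bonds. The inactive cores therefore have total weight at most $\frac{16}{15}\cdot\frac78H=\frac{14}{15}H$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{reduction}}
\begin{proof}
\textbf{Step 1: Construction.} At every core, call one child $u$ with the largest $r_u$ \emph{heavy}, and call the other children \emph{light}. Going down from the roots, we select retained cores $v$ and assign them ranks $s_v$ with $r_v/2\le s_v\le r_v$. The roots are retained, with $s_v=1$.

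Let $v$ be retained, and let $v=a_0,a_1,\dots$ be the path of heavy children. Let $b_i$ be the product of $r_u$ over the light children $u$ of $a_i$, and put $B_i=b_0\cdots b_{i-1}$, with $B_0=1$. Let $j\ge1$ be the first index such that $a_j$ is an open leg or $r_{a_j}<s_vB_j$. Write $a=a_j$ and $z=a_{j-1}$.

We merge the \emph{group} $\{a_0,\dots,a_{j-1}\}$ into one core, still called $v$. Its children are $a$ and all light children of the group, and those among them that are cores are retained. Every light child $u$ receives $s_u=r_u$. If $a$ is an open leg, we put $s_a=r_a$. Otherwise we put
\[
s_a=\min\{r_a,\lceil s_vB_j/2\rceil\},
\]
which is at least $r_a/2$ by the choice of $j$.

The groups partition the cores of $G$. They define a network $G'$ with the same open legs, in which $v$ has incoming dimension $s_v$, outgoing dimension $R_v'=s_aB_j$ and size $n_v'=s_vR_v'$.

Assumption~\ref{reduced} gives, for $0\le i<j$,
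\begin{equation}\label{steps}
r_{a_i}\le b_ir_{a_{i+1}},\qquad\text{and, if $a_{i+1}$ is a core,}\qquad r_{a_{i+1}}\le b_ir_{a_i},\quad b_i\ge2.
\end{equation}
The last inequality follows from condition (iii) if $a_i$ is not a root, and from condition (ii) if it is. By the choice of $j$,
\begin{equation}\label{stop}
s_vB_i\le r_{a_i}\qquad(0\le i<j).
\end{equation}

\textbf{Step 2: Inclusion.} Let $T\in\fM(G')$. At a retained core $v$, we have $\rank_{I(v)}T\le s_v\le r_v$. For $1\le i<j$, the complement of $I(a_i)$ is the disjoint union of the complement of $I(v)$ and the sets $I(u)$, where $u$ runs over the light children of $a_0,\dots,a_{i-1}$. Here $I(u)=\{u\}$ for an open leg. Hence $\rank_{I(a_i)}T\le s_vB_i\le r_{a_i}$ by \eqref{stop}. By \eqref{ranks}, $T\in\fM(G)$.

\textbf{Step 3: Outgoing dimensions.} There are three cases. If $j\ge2$, then \eqref{steps} and \eqref{stop} give
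\[
R_v'\ge r_aB_j/2\ge r_zB_{j-1}/2\ge s_vB_{j-1}^2/2\ge2s_v.
\]
If $j=1$ and $s_a<r_a$, then $a$ is a core, so $B_1\ge2$ and $R_v'\ge s_vB_1^2/2\ge2s_v$. If $j=1$ and $s_a=r_a$, then the group is $\{v\}$, and $R_v'=R_v$ while $s_v\le r_v$.

It follows that $G'$ is isometric. Moreover, $s_v\le\frac{15}{16}R_v'$ whenever the group of $v$ contains an active core.

\textbf{Step 4: Spectra.} We show by induction from the roots that $\sE\kappa_v\le4$ for every core of $G'$. At a root, $\kappa_v=1$. Let the core $u$ be a child of $v$ in $G'$. Then $\rho_u$ is a partial trace of $Q_v\rho_vQ_v^\top$, and $Q_v$ is independent of $\rho_v$. Step~3 shows that $R_v'\ge2$, so Lemma~\ref{moment} applies with $\alpha=s_u$ and $\beta=R_v'/s_u$. It gives
\begin{equation}\label{recursion}
\sE\kappa_u\le1+\frac98\,\frac{s_u^2}{R_v'}\,\sE\|\rho_v\|^2.
\end{equation}

Suppose that $u$ is a light child of $a_i$. Then $r_u\le B_{i+1}$, and $r_u\le r_{a_{i+1}}\le r_aB_j/B_{i+1}$ by \eqref{steps}. Thus $s_u^2\le r_aB_j\le2R_v'$. Since $\|\rho_v\|\le1$, the right side of \eqref{recursion} is at most $13/4$.

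Suppose that $u=a$. Then $x=s_vB_j\ge2$, so $s_a\le\lceil x/2\rceil\le2x/3$. Thus $s_a^2/R_v'=s_a/B_j\le\frac23s_v$, and \eqref{recursion} gives $\sE\kappa_a\le1+\frac34\sE\kappa_v\le4$.

Together with Step~3, this shows that every group containing an active core becomes a good core of $G'$.

\textbf{Step 5: Weights.} By \eqref{steps} and \eqref{stop}, we have $s_vB_i\le r_{a_i}\le r_vB_i\le2s_vB_i$ for $i<j$. Since $n_z=r_zb_{j-1}r_a$, this gives
\[
n_v'\le n_z\le4n_v'.
\]
In particular, $n_v'\le N$. For $i\le j-2$, we have $n_{a_i}=r_{a_i}b_ir_{a_{i+1}}\le(2s_vB_{i+1})^2$ and $b_i\ge2$. Summing a geometric series gives
\[
\sum_{i\le j-2}\sqrt{n_{a_i}}\le4s_vB_{j-1}\le4r_z\le4\sqrt{n_z}.
\]
Hence $\sum_{i<j}\sqrt{n_{a_i}}\le10\sqrt{n_v'}$, and so $\sum_{i<j}n_{a_i}\le100n_v'$. Using $\log x\le\sqrt x$ again,
\[
\sum_{i<j}h(n_{a_i})=\sum_{i<j}n_{a_i}\log\frac{KN}{n_v'}+\sum_{i<j}n_{a_i}\log\frac{n_v'}{n_{a_i}}\le100h(n_v')+10n_v'\le101h(n_v').
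\]
We sum this over the groups that contain an active core. By Lemma~\ref{active}, the good cores of $G'$ have total weight at least $H/(15\cdot101)$.
\end{proof}

\section{Proof of Theorem~\ref{formats}}
\begin{proof}
\textbf{TT.} Replace the $i$-th bond dimension by $\min\{r,d^i,d^{p-i}\}$, and delete the bonds if $r=1$. This does not change the model, and Assumption~\ref{reduced} then holds. There are $b$ middle cores of size $n=dr^2$. For $i\le k$, the $i$-th core from either end has size at most $d^ir\le2^{i-k}n$, because $d^{k-1}<r$. Hence $bn\le N\le(b+4)n$. The middle cores contribute $\asymp bn\log(eb)$ to $\Phi$. Since $x\log(eN/x)$ increases on $(0,N]$, the other cores contribute at most
\[
2\sum_{l\ge0}2^{-l}n\log\big(e(b+4)2^l\big)\le Cn\log(eb).
\]
Now apply Theorem~\ref{main}.

\textbf{Tucker and hierarchical Tucker.} Suppose that the cores are divided into $\chi$ classes. Let $N_i$ and $\Phi_i$ be the quantities $N$ and $\Phi$ computed within the $i$-th class. Then
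\begin{equation}\label{classes}
0\le\Phi-\sum_i\Phi_i=\sum_iN_i\log\frac N{N_i}\le N\log\chi\le(\log\chi)\sum_i\Phi_i.
\end{equation}
The Tucker network has $p$ cores of size $dr$ and one of size $r^p$. The hierarchical network, after its root matrix is absorbed, has $p$ cores of size $dr$ and $p-2$ of size $r^3$. Both satisfy Assumption~\ref{reduced}. Theorem~\ref{main} and \eqref{classes} with $\chi=2$ give the stated orders.

\textbf{CP.} The tensor is linear in each of its $p$ factor matrices, which have $dr$ entries. Proposition~\ref{upper} gives the upper bound. For the lower bound, choose distinct standard basis tensors $E_1,\dots,E_r$ of $(\sR^d)^{\otimes k}$. Consider $\sum_iE_i\otimes S_i$, where the $S_i$ are arbitrary rank-one tensors of order $p-k\ge p/2$. On the input $E_i\otimes X$, its value is $\langle S_i,X\rangle$. The VC-dimension is therefore at least $r$ times that of rank-one tensors of order $p-k$. The latter is at least $cpd\log p$, by Theorem~\ref{main} for a network without bonds.

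\textbf{TR.} Proposition~\ref{upper} gives the upper bound. The model contains the TT model, for which $b\ge p/3$.

\textbf{PEPS.} The upper bound follows from $N\le pdr^4$ and $\Phi\le N\log(ep)$. For the lower bound, let $G'$ be the upper left $w\times w$ block of the grid, where $w=L-k\ge\max\{2,L/2\}$. Regard the bonds that leave this block to the right and downward as open legs of dimension $r$.

The PEPS model contains an injective linear image of $\fM(G')$. Indeed, the remaining $k$ cores of each row or column of the block can pass the index of the outgoing bond along and write its $k$ base-$d$ digits on their open legs. All other indices outside the block are fixed to one.

Orient $G'$ to the right and downward, and order its cores by antidiagonals. Every core has outgoing dimension $dr^2$ and incoming dimension at most $r^2$, so $G'$ is isometric. Let $\fA$ consist of the $(w-1)^2\ge p/16$ cores with two incoming bonds. We show that they are good.

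Let $v\in\fA$ have left neighbor $u_1$ and upper neighbor $u_2$. Let $\rho$ be the reduced matrix on the incoming legs of $u_1$ and $u_2$ before their antidiagonal is applied. Then $\rho_v=(\fC_1\otimes\fC_2)(\rho)$, where $\fC_1,\fC_2$ are as in Lemma~\ref{moment} with $\alpha=r$ and $\beta=dr$, and $\rho,\fC_1,\fC_2$ are independent. As positive semidefinite operators on matrices, that lemma states
\[
\sE\,\fC_i^*\fC_i\preceq\frac1r\tr^*\tr+\frac9{8dr}\,\mathrm{Id}.
\]
This order is preserved by tensor products of positive semidefinite operators. The matrix $\rho$ and its partial traces have norm at most one. Expanding the product therefore gives
\[
\sE\kappa_v\le r^2\Big(\frac1r+\frac9{8dr}\Big)^2\le4.
\]
Also $s_v=r^2\le R_v/2$, so $v$ is good. Proposition~\ref{packing} with $\Lambda=|\fA|dr^4$ and $\varepsilon=2^{-9}$ yields $\log(2M)\ge2^{-15}\Lambda\log(1+|\fA|)$. The lower bound follows from \eqref{vcpack}.

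\textbf{Part (ii).} Color the cores with $\chi\le\Delta^2+1$ colors so that cores of equal color are at distance at least three. Fix a color $i$. A neighbor of a core of this color is adjacent to no other core of this color. Let it copy the index of the connecting bond to its open leg, and fix all remaining indices of cores outside the color class to one. The resulting tensor is an injective linear image of $\bigotimes_v\vtheta_v$, where $v$ runs over the color class. Theorem~\ref{main} for a network without bonds gives $\VC(G)\ge c\Phi_i$. By \eqref{classes}, some color has $\Phi_i\ge\Phi/(\chi(1+\log\chi))$.
\end{proof}

\section{Proof of Theorem~\ref{product}}
We identify a tensor $T$ with the multilinear form $T(x)=\langle T,x_1\otimes\cdots\otimes x_\ell\rangle$. Call $x$ a \emph{regular zero} of $T$ if $T(x)=0$ and, for some $i$, the linear form obtained by varying only $x_i$ is nonzero.

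\begin{lemma}\label{zeros}
If a multilinear form $S$ vanishes at all regular zeros of $T\ne0$, then $S$ is a scalar multiple of $T$.
\end{lemma}

\begin{proof}
Let $T(x)\ne0$, and vary only $x_i$. The kernel of the resulting linear form consists of regular zeros of $T$. The corresponding linear form of $S$ vanishes on this kernel and is thus proportional to that of $T$. Hence all partial derivatives of $S/T$ vanish on $\{T\ne0\}$. The ratio is constant on some open ball, and the resulting polynomial identity holds everywhere.
\end{proof}

\begin{lemma}\label{parity}
For every $q\ge1$, there is a finite set $\mathcal S\subset\sR^q$ with $|\mathcal S|\ge cq\log(eq)$ on which the functions $t\mapsto\prod_{j\le q}(\eta_j-t_j)$, $\eta\in\sR^q$, take every strict sign pattern.
\end{lemma}

\begin{proof}
The case $q=1$ is clear. For $q\ge2$, take a maximal subset of $[0,1/2]^q$ that is $1/4$-separated in the $\ell_1$-norm. An $\ell_1$-ball of radius $1/4$ has volume $2^{-q}/q!$, so the subset has at least $q!$ points. For $t$ uniform in $[0,1]^q$, the signs given by two of its points $\eta,\eta'$ disagree with probability
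\[
\frac12\Big(1-\prod_j\big(1-2|\eta_j-\eta_j'|\big)\Big)\ge\frac{1-e^{-1/2}}2\ge\frac16.
\]
Remove the null set on which one of these finitely many functions vanishes, and apply Lemma~\ref{haussler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{product}]
The upper bounds follow from Proposition~\ref{upper}. We prove the lower bound for TT. The argument works for every order $p\ge3k+1$, including $p<3$.

Put $\ell=3k+1$ and $r_i=\min\{r,d^i,d^{\ell-i}\}$ for $0\le i\le\ell$. These ranks satisfy $r_i\le dr_{i-1}$ and $r_{i-1}\le dr_i$. By \citet{holtz}, the tensors of order $\ell$ with exactly these TT ranks form a nonempty smooth manifold of dimension
\[
\sum_{i=1}^{\ell}dr_{i-1}r_i-\sum_{i=1}^{\ell-1}r_i^2=1+\sum_{i=1}^{\ell}r_i(dr_{i-1}-r_i)\ge1+n,
\]
where $n:=(k+1)(d-1)r^2\ge\ell dr^2/6$.

Fix a point $T$ of this manifold. By Lemma~\ref{zeros}, the evaluations at regular zeros of $T$ have a common kernel of dimension at most one in the tangent space. Hence there are regular zeros $x^1,\dots,x^n$ and tangent vectors $S_1,\dots,S_n$ with $S_a(x^{a'})=\mathbf 1[a=a']$. Choose a smooth map $\eta\mapsto T_\eta$ from a neighborhood of $0\in\sR^n$ into the manifold with
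\[
T_\eta=T+\sum_a\eta_aS_a+O(\|\eta\|^2).
\]
Since $x^a$ is regular, we can move one of its factors along a line to obtain product inputs $x^a(t)$ with $x^a(0)=x^a$ and $T(x^a(t))=-t$. For fixed $\eta$ and $t$, as $\tau\to0$,
\[
T_{\tau\eta}\big(x^a(\tau t)\big)=\tau(\eta_a-t)+O(\tau^2).
\]

Let $q=\lfloor p/\ell\rfloor$, and let $\mathcal S$ be given by Lemma~\ref{parity}. Consider the tensors $\bigotimes_{j\le q}T_{\tau\eta^j}$ with $\eta^1,\dots,\eta^q\in\sR^n$, and the inputs $\bigotimes_{j\le q}x^a(\tau t_j)$ with $a\le n$ and $t\in\mathcal S$. On the $p-q\ell$ unused modes, complete both by a fixed unit vector. The tensors belong to the TT model and the inputs are products. Their inner product is
\[
\tau^q\Big(\prod_{j\le q}(\eta^j_a-t_j)+O(\tau)\Big).
\]
The vectors $(\eta_a^j)_{j\le q}$ can be chosen independently for different $a$. Hence the leading terms realize every strict sign pattern on the pairs $(a,t)$. There are finitely many patterns, so one small $\tau>0$ works for all of them. We conclude that
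\[
\VC_\otimes\ge n|\mathcal S|\ge c\,\ell dr^2\,q\log(eq)\ge c'\,pdr^2\log(ep/\ell).
\]

The TR model contains the TT model, so the same bound holds for it. For $r=1$, the bound shows that rank-one tensors of order $p$ have $\VC_\otimes\ge cpd\log(ep)$. The CP construction in the proof of Theorem~\ref{formats} sends product inputs $X$ to product inputs $E_i\otimes X$, and therefore gives the lower bound for CP.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anthony and Bartlett(1999)]{anthony}
Anthony, M., Bartlett, P.L., 1999. Neural Network Learning: Theoretical Foundations. Cambridge University Press.

\bibitem[Aubrun and Szarek(2017)]{aubrun}
Aubrun, G., Szarek, S.J., 2017. Alice and Bob Meet Banach. American Mathematical Society.

\bibitem[Bartlett et~al.(2019)]{bartlett}
Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A., 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. 20.

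\bibitem[Cho et~al.(2023)]{cho}
Cho, J., Nam, S., Yang, H., Yun, S.B., Hong, Y., Park, E., 2023. Separable physics-informed neural networks. Advances in Neural Information Processing Systems 36.

\bibitem[Collins et~al.(2013)]{collins}
Collins, B., Gonz\'alez-Guill\'en, C.E., P\'erez-Garc\'ia, D., 2013. Matrix product states, random matrix theory and the principle of maximum entropy. Comm. Math. Phys. 320.

\bibitem[Eisenstat and Angluin(2007)]{eisenstat}
Eisenstat, D., Angluin, D., 2007. The VC dimension of $k$-fold union. Inform. Process. Lett. 101.

\bibitem[Forster(2002)]{forster}
Forster, J., 2002. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci. 65.

\bibitem[Grasedyck(2010)]{grasedyck}
Grasedyck, L., 2010. Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. 31.

\bibitem[Haussler(1995)]{haussler}
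Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A 69.

\bibitem[Holtz et~al.(2012)]{holtz}
Holtz, S., Rohwedder, T., Schneider, R., 2012. On manifolds of tensors of fixed TT-rank. Numer. Math. 120.

\bibitem[Jin et~al.(2022)]{jin}
Jin, P., Meng, S., Lu, L., 2022. MIONet: Learning multiple-input operators via tensor product. SIAM J. Sci. Comput. 44.

\bibitem[Khavari and Rabusseau(2021)]{khavari}
Khavari, B., Rabusseau, G., 2021. Lower and upper bounds on the pseudo-dimension of tensor network models. Advances in Neural Information Processing Systems 34.

\bibitem[Lubkin(1978)]{lubkin}
Lubkin, E., 1978. Entropy of an $n$-system from its correlation with a $k$-reservoir. J. Math. Phys. 19.

\bibitem[Maass(1994)]{maass}
Maass, W., 1994. Neural nets with superlinear VC-dimension. Neural Comput. 6.

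\bibitem[Michel and Nouy(2022)]{michel}
Michel, B., Nouy, A., 2022. Learning with tree tensor networks: complexity estimates and model selection. Bernoulli 28.

\bibitem[Mirsky(1960)]{mirsky}
Mirsky, L., 1960. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. 11.

\bibitem[Rauhut et~al.(2017)]{rauhut}
Rauhut, H., Schneider, R., Stojanac, \v{Z}., 2017. Low rank tensor recovery via iterative hard thresholding. Linear Algebra Appl. 523.

\bibitem[Smolensky(1997)]{smolensky}
Smolensky, R., 1997. Well-known bound for the VC-dimension made easy. Comput. Complexity 6.

\bibitem[Stoudenmire and Schwab(2016)]{stoudenmire}
Stoudenmire, E.M., Schwab, D.J., 2016. Supervised learning with tensor networks. Advances in Neural Information Processing Systems 29.

\bibitem[Warren(1968)]{warren}
Warren, H.E., 1968. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133.

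\bibitem[Yang(2024)]{yang}
Yang, Y., 2024. DeepONet for solving nonlinear partial differential equations with physics-informed training. arXiv:2410.04344.

\bibitem[Yang et~al.(2026)]{yangmulti}
Yang, Y., Zhang, Z., Zhu, W., Liao, W., Liu, H., 2026. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419.

\bibitem[Zaletel and Pollmann(2020)]{zaletel}
Zaletel, M.P., Pollmann, F., 2020. Isometric tensor network states in two dimensions. Phys. Rev. Lett. 124.

\end{thebibliography}
\end{document}
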